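# Conformal Prediction before Mixing: Sharp Bounds for Reversible Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the worst-case miscoverage of split and $K$-split Conformal Prediction on reversible Markov chains, including chains that do not mix within the $n$ calibration steps. Let $\alpha$ be the nominal level and $H=\ln(1/\pi_\star)$, where $\pi_\star$ is the smallest stationary probability, and suppose that $H\gtrsim\ln(2/\alpha)$. With no assumption on mixing, the worst case is of order $1\wedge\sqrt{\alpha H}$ when the score is trained on the same stationary trajectory. It is of order $1\wedge\sqrt{\alpha}H^{3/4}$ when the initial distribution is arbitrary. For $n\ge t_{\rm mix}$, these terms decay exponentially in $n/t_{\rm mix}$ and leave $\alpha+\sqrt{\alpha t_{\rm mix}/n}$. Explicit chains attain every term, for every thinning parameter. We deduce that, from an arbitrary start and without mixing, the best rule returning a finite score threshold needs $\Theta(H^{3/2}/\varepsilon^2)$ calibration points to reach coverage $1-\varepsilon$.

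## 1. Introduction

Split Conformal Prediction (CP) turns a trained score function into a prediction set. On exchangeable data, this set misses the response with probability at most $\alpha$ (Vovk et al., 2005). Zheng & Proutiere (2024) studied the method on Markovian data. They allow a non-stationary start, and they distinguish whether or not the chain is restarted between training and calibration. They bound the coverage gap by $O(\sqrt{t_{\rm mix}\ln(n)/n})$, and reduce it by keeping one calibration point in $K$, a method they call $K$-split CP.

These guarantees are vacuous when $t_{\rm mix}\ge n$. Zheng and Proutiere leave slowly mixing chains as an open direction, and ask for limits that apply to all conformal methods. We take up these problems for reversible chains, the class for which they state their adaptive method. *(a) How much of the dependence on the mixing time can be removed? (b) What is the price of a non-stationary start, or of the absence of a restart?*

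**Contributions.**

1. We prove coverage guarantees that remain valid for arbitrarily large mixing times. For a stationary chain and a fixed score, the bound $\sqrt{2\alpha}$ follows from Chikina et al. (2017). We show that training on the same trajectory costs a further factor $H^{1/2}$, and that an arbitrary start costs $H^{3/4}$. We also obtain the dependence on $t_{\rm mix}$.

2. We construct matching examples. The exponents $0$, $1/2$ and $3/4$ are all exact, and thinning changes none of them.

3. We show that no rule mapping calibration scores to a finite threshold improves by more than a constant factor on the rule that returns the largest score.

## 2. Related Work

Oliveira et al. (2024) and Zheng & Proutiere (2024) analyze split CP through concentration and blocking. Barber & Pananjady (2025) sharpen these results for stationary $\beta$-mixing processes. For a fixed score they bound the miscoverage by $\alpha+\min_k\{k/(n+1)+2\beta(k)\}$, prove that this is tight over their class, and extend it to trained scores. Zhai et al. (2026) use functional dependence measures in place of mixing coefficients. All these bounds require the dependence to decay within the calibration window.

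The closest result without mixing is the outlier test of Chikina et al. (2017). They show that an endpoint of a stationary reversible trajectory ranks in the top fraction $\alpha$ of that trajectory with probability at most $\sqrt{2\alpha}$. They also show that the walk on a cycle attains this order. Their theorem needs a fixed score and a start that is stationary, or close to stationary in total variation. Removing these conditions by a direct change of measure costs a factor exponential in $H$. We use their counting argument and their cycle example as building blocks. Geometric weighting of trajectory lengths, which we also use, appears in Chikina et al. (2020).

Norris et al. (2017) bound, from any start, the probability of visiting a new state at a given time. This controls the probability of a record score, but with a polynomial dependence on the number of states.

## 3. Preliminaries

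### 3.1. Markovian data

Let $Z_t=(X_t,Y_t)$ be a Markov chain on a standard Borel space, with kernel $P$ and stationary distribution $\pi$. Its mixing time $t_{\rm mix}$ is the first $t\ge1$ such that $\sup_z\|P^t(z,\cdot)-\pi\|_{TV}\le1/4$. We recall that this supremum is at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$ for every $t$ (Levin & Peres, 2017).

For $H\ge1$ and $T\in\{1,2,\dots,\infty\}$, let $\mathcal R(H,T)$ be the class of reversible kernels such that
$$
P(z,\cdot)\le e^H\pi\ \text{ for all } z,\qquad t_{\rm mix}\le T.
$$
The choice $T=\infty$ imposes no mixing at all.

**Example 1.** A finite reversible chain satisfies the first condition whenever $H\ge\ln(1/\pi_\star)$. So does a finite reversible covariate chain with conditionally independent responses, with $\pi_\star$ computed from the covariates alone. For the Glauber dynamics of an Ising model with $v$ spins, bounded degrees and fixed temperature, $H=O(v)$, whereas $t_{\rm mix}$ can be exponential in $v$.

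### 3.2. Split and $K$-split Conformal Prediction

A measurable algorithm maps the training data $Z_{1-N},\dots,Z_0$, where $N\ge1$, to a real score function $s$. Let $n=Km$ and $W_i=Z_{1+iK}$. The chain $W$ has kernel $Q=P^K$, which is reversible and satisfies $Q(z,\cdot)\le e^H\pi$.

The threshold $\hat q$ is the $\lceil(m+1)(1-\alpha)\rceil$-th smallest of $s(W_0),\dots,s(W_{m-1})$. The prediction set is $\{y:s(X_{n+1},y)\le\hat q\}$, and the test point is $Z_{n+1}=W_m$. Split CP is the case $K=1$. We set
$$
\ell=\lfloor\alpha(m+1)\rfloor
$$
and assume $\ell\ge1$, since otherwise the prediction set is the whole space. Hence $\alpha/2\le\ell/(m+1)\le\alpha$.

A time $t$ in an interval $I$ is called *high in $I$* if at most $\ell$ indices $i\in I$, including $t$ itself, satisfy $s(W_i)\ge s(W_t)$. A high time remains high in any subinterval that contains it. The prediction set misses exactly when $m$ is high in $[0,m]$.

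We consider three scenarios, each labelled by an exponent $\xi$.

1. *Stationary, with restart* ($\xi=0$). The chain restarts from $Z_1\sim\pi$, independently of the training data.
2. *Stationary, without restart* ($\xi=1/2$). All the data come from one stationary trajectory.
3. *Non-stationary* ($\xi=3/4$). The initial distributions are arbitrary, with or without restart.

We write $\mathrm{Err}_\xi$ for the supremum of the miscoverage probability over $\mathcal R(H,T)$, over training algorithms, and over the initial distributions allowed by the scenario.

### 3.3. Notation

The letters $c,C$ denote positive universal constants that may change from line to line. We set $\tau=T/n$ and
$$
\Gamma_\xi(\lambda)=\alpha+\sqrt{\alpha(\tau\wedge1)}+e^{-\lambda/\tau}\big(1\wedge\sqrt\alpha\,H^\xi\big).
$$
When $T=\infty$, this is of order $1\wedge\sqrt\alpha H^\xi$. The norm $\|\cdot\|_\infty$ is a supremum over all states.

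## 4. Split CP for Reversible Markov Chains

We first count high times over a window, and then pass from the window to a single time. All proofs are in the appendix.

### 4.1. The number of high times

For a fixed score, let $\mathcal N_w$ be the number of $t\in\{1,\dots,w\}$ that are high in $[0,t]$. When $\ell=1$, this is the number of strict records.

**Proposition 4.1.** *Let $Q$ be any reversible kernel.*

*(1. One block) For every $\theta>0$, the operator $Gf(z)=\mathbb E_z[e^{\theta\mathcal N_w}f(W_w)]$ has norm at most $6e^{25\ell w\theta^2}$ on $L^2(\pi)$. In particular,*
$$
\mathbb P_\pi[\mathcal N_w\ge k]\le6e^{-k^2/(100\ell w)}.
$$

*(2. Several blocks) Give each block $[iw,(i+1)w]$, $0\le i<J$, its own fixed score. Let $\mathcal N^{(i)}$ count the times $t\in(iw,(i+1)w]$ that are high in $[iw,t]$ for that score. For any initial distribution $\mu$,*
$$
\mathbb E_\mu\sum_{i<J}\mathcal N^{(i)}\le10\sqrt{J\ell w\,\big(\mathrm{KL}(\mu\|\pi)+2J\big)}.
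$$

The tail bound resembles the inequality of Carne (1985) and Varopoulos (1985), with the number of records in place of the graph distance.

### 4.2. Regularity in time

Let $D_k=\sup_{\|f\|_\infty\le1}\|Q^k(I-Q^2)f\|_\infty$.

**Proposition 4.2.** *If $Q$ is reversible and $Q(z,\cdot)\le e^H\pi$ for all $z$, then for every integer $r\ge1$,*
$$
D_{4r}\le\frac{4\sqrt H}{r}+\frac{128H^2}{r^2}.
$$

In continuous time, the estimate $\sqrt H/r$ follows from the thermodynamic uncertainty relation of Liu et al. (2020). Their discrete-time relation involves the smallest holding probability, which may vanish here, so we give a direct proof.

### 4.3. Marginal coverage

**Theorem 4.1.** *In each of the three scenarios, and for every $K$ such that $\ell\ge 1$,*
$$
\mathrm{Err}_\xi\le C\,\Gamma_\xi(1/24).
$$
*In particular, whatever the mixing time, the miscoverage is at most $C\sqrt{\alpha H}$ for a stationary chain without restart, and at most $C\sqrt\alpha H^{3/4}$ from an arbitrary start.*

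The exponent $3/4$ combines the two propositions. From any start, the frequency of high times over $w$ steps is $O(\sqrt{\ell H/w})$. Up to parity, the law of the chain near time $m$ varies on a scale of at least $m/\sqrt H$ steps. Taking $w$ of that order gives $\sqrt\alpha H^{3/4}$. On a stationary trajectory, the entropy cost $H$ can be shared among many blocks, which lowers the exponent to $1/2$.

The theorem also gives new information after mixing. In the first scenario with $\alpha\ll\tau\le1$, it yields $O(\sqrt{\alpha\tau})$, whereas the bound of Barber & Pananjady (2025) yields $O(\tau\ln(e/\tau))$. Since our bound multiplies $\alpha$ by a constant, additive bounds remain preferable when $\tau$ is much smaller than $\alpha$.

Reversibility cannot be dropped. Consider the stationary rotation $z\mapsto z+1$ modulo $2n$, with $s(z)=z$. Here $H=\ln(2n)$, and the test score exceeds all calibration scores with probability $1/2$.

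## 5. Lower Bounds

### 5.1. Split and $K$-split CP

**Theorem 5.1.** *Suppose that $H\ge C\ln(2/\alpha)$. In each of the three scenarios, and for every $K$ such that $\ell\ge1$,*
$$
\mathrm{Err}_\xi\ge c\,\Gamma_\xi(3).
$$
*The examples are finite, irreducible and aperiodic, with $\pi_\star\ge e^{-H}$. In the third scenario the bound is attained with restart, and also without restart if $N\le n$.*

The example for $\xi=3/4$ has two phases. A biased walk first acts as a clock, which rings within $O(n/\sqrt H)$ steps before the test time. The chain then enters a ramp on which the score drifts upward. Each phase adds $O(H)$ to $\ln(1/\pi_\star)$. The clock allows the whole drift to be spent just before the test.

### 5.2. Arbitrary calibration rules

A *threshold rule* is any measurable, possibly randomized map from $(s(Z_1),\dots,s(Z_n))$ to a finite threshold $\hat q$. It may thin or weight the data, and it may depend on $H$ and $T$.

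**Theorem 5.2.** *Set $\alpha=1/(n+1)$ in $\Gamma_\xi$, and suppose that $H\ge C\ln(n+1)$. In each scenario, every threshold rule has worst-case miscoverage at least $c\,\Gamma_\xi(3)$. The rule $\hat q=\max_{1\le t\le n}s(Z_t)$ has worst-case miscoverage at most $C\,\Gamma_\xi(1/24)$.*

*Consequently, let $T=\infty$, $\varepsilon\le c$ and $H\ge C\ln(1/\varepsilon)$. The smallest $n$ for which some threshold rule guarantees coverage $1-\varepsilon$ is as follows.*

| Scenario | Calibration length |
|---|---|
| Stationary, with restart | $\Theta(1/\varepsilon^2)$ |
| Stationary, without restart | $\Theta(H/\varepsilon^2)$ |
| Non-stationary | $\Theta(H^{3/2}/\varepsilon^2)$ |

## 6. Conclusion

On reversible chains, coverage can be guaranteed without any bound on the mixing time, by running split CP at a level of order $\varepsilon^2/H^{2\xi}$. The exponent depends on stationarity and on the restart, and thinning does not reduce it. We have not optimized the constants, and the two exponential rates in Theorems 4.1 and 5.1 differ by a constant factor. The sharp order for $H\ll\ln(1/\alpha)$ remains open.

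# Appendix

## A. Proofs

### A.1. Proof of Proposition 4.1

We put the counting argument of Chikina et al. (2017) in operator form, in the spirit of the Wiener–Hopf factorization. We then expand the exponential moment as in Khas'minskii (1959).

**A factorization inequality.** For $j\ge0$, define
$$
A_jf(z)=\mathbb E_z\big[\mathbf 1\{j\text{ high in }[0,j]\}f(W_j)\big].
$$
By reversibility, its adjoint on $L^2(\pi)$ is
$$
A_j^*f(z)=\mathbb E_z\big[\mathbf 1\{0\text{ high in }[0,j]\}f(W_j)\big].
$$
Suppose that $i$ is high in both $[0,i]$ and $[i,j]$. Then at most $2\ell$ indices in $[0,j]$ have a score at least $s(W_i)$. There are at most $2\ell$ such times $i$, as one sees by considering the one with the lowest score. The Markov property therefore gives, for $f\ge0$,
$$
\sum_{i+k=j}A_iA_k^*f\le2\ell\,Q^jf. \tag{1}
$$
For $0<\lambda\le1$, let $A=\sum_{j\ge0}e^{-\lambda j}A_j$. All these operators preserve positivity, so (1) implies
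$$
\|A\|^2=\|AA^*\|\le\frac{2\ell}{1-e^{-\lambda}}\le\frac{4\ell}{\lambda}. \tag{2}
$$

**A maximal inequality.** For $f\ge0$, let $f^*=\sup_{k\ge0}Q^kf$. We recall the argument of Rota (1962). Under $\mathbb P_\pi$, the sequence $Q^kf(W_k)=\mathbb E[f(W_0)\mid W_k,W_{k+1},\dots]$ is a reverse martingale. Its conditional expectation given $W_0$ is $Q^{2k}f(W_0)$. Doob's inequality gives $\|\sup_kQ^{2k}f\|_2\le2\|f\|_2$. Applying this also to $Qf$ yields $\|f^*\|_2^2\le8\|f\|_2^2$.

**One block.** If $\theta\ge1/(25\ell)$, the norm bound follows from $\mathcal N_w\le w$. Otherwise, set $\lambda=25\ell\theta^2\le1$ and $x=e^\theta-1\le5\theta/4$. By (2), $x\|A\|\le1/2$.

Expand $e^{\theta\mathcal N_w}=\prod_{t=1}^w(1+x\mathbf 1\{t\text{ high in }[0,t]\})$. If $t_i$ is high in $[0,t_i]$, it is high in $[t_{i-1},t_i]$. Thus, for $f\ge0$,
$$
Gf\le\sum_{k\ge0}x^k\sum_{0=t_0<t_1<\dots<t_k\le w}A_{t_1-t_0}\cdots A_{t_k-t_{k-1}}Q^{w-t_k}f
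\le e^{\lambda w}\sum_{k\ge0}x^kA^kf^*.
$$
Hence $\|G\|\le6e^{\lambda w}$. The tail bound follows from Markov's inequality with $\theta=k/(50\ell w)$.

**Several blocks.** Let $G_i$ be the operator of block $i$. Then
$$
\mathbb E_\pi e^{\theta\sum_i\mathcal N^{(i)}}=\langle1,G_0\cdots G_{J-1}1\rangle\le6^Je^{25J\ell w\theta^2}.
$$
The path laws $\mathbb P_\mu$ and $\mathbb P_\pi$ have relative entropy $\mathrm{KL}(\mu\|\pi)$. The variational inequality for relative entropy gives
$$
\theta\,\mathbb E_\mu\sum_i\mathcal N^{(i)}\le\mathrm{KL}(\mu\|\pi)+2J+25J\ell w\theta^2.
$$
Optimizing over $\theta$ completes the proof. ∎

### A.2. Proof of Proposition 4.2

We compare the forward and backward kernels through entropy increments. A related use of such increments appears in Benjamini et al. (2015). Note that $D_k$ is non-increasing and at most $2$. We claim that, for $k\ge0$ and $r\ge1$,
$$
D_{k+r}\le\frac{2\sqrt H}{r}+\sqrt{\frac{2H}{r}}\,D_k. \tag{3}
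$$

Fix $z$ and $f$ with $\|f\|_\infty\le1$, and start the chain from $W_0\sim Q(z,\cdot)$. Let $u_t=Q^{k+r-t}f$ and $x=Q^{k+r}(I-Q^2)f(z)$. For each $1\le t\le r$,
$$
x=\mathbb E[u_t(W_{t-1})-u_t(W_{t+1})]. \tag{4}
$$

**Entropy of the backward kernels.** Let $g_t\le e^H$ be the density of $W_t$ with respect to $\pi$. By reversibility, the law of $W_{t-1}$ given $W_t=y$ is $B_t(y,dy')=Q(y,dy')g_{t-1}(y')/g_t(y)$. Therefore
$$
\sum_{t=1}^r\mathbb E\,\mathrm{KL}\big(B_t(W_t,\cdot)\,\|\,Q(W_t,\cdot)\big)=\mathbb E\ln g_0(W_0)-\mathbb E\ln g_r(W_r)\le H. \tag{5}
$$
For probability measures $\mu,\nu$, a bounded function $u$ and a constant $b$, we have
$$
|\mu u-\nu u|^2\le2\,\mathrm{KL}(\mu\|\nu)\int(u-b)^2\,d(\mu+\nu). \tag{6}
$$
This follows from Cauchy–Schwarz and $\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\mathrm{KL}(\mu\|\nu)$.

**Summation over time.** The process $M_t=Q^{k+r+1-t}f(W_t)$, $0\le t\le r+1$, is a martingale bounded by $1$. Its squared increments therefore have total expectation at most $1$. Moreover,
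$$
u_t(W_{t+1})=M_{t+1},\qquad|u_t(W_{t-1})-M_{t-1}|=|(I-Q^2)u_t(W_{t-1})|\le D_k.
$$
Apply (6) to (4), conditionally on $W_t$ and with $b=M_t$. Summing over $t$ and using (5), Cauchy–Schwarz and Minkowski's inequality, we get
$$
r|x|\le\sqrt{2H}\sqrt{1+(1+\sqrt rD_k)^2}\le2\sqrt H+\sqrt{2Hr}\,D_k.
$$
This proves (3).

If $r\ge8H$, four applications of (3) give $D_{4r}\le4\sqrt H/r+8H^2/r^2$. If $r<8H$, then $D_{4r}\le2\le128H^2/r^2$. ∎

### A.3. Proof of Theorem 4.1

We may assume $m\ge24$, since otherwise $\alpha\ge1/24$. We use $1/m\le\ell/m\le2\alpha$ throughout. The non-increasing sequence
$$
d(k)=\sup_z\|Q^k(z,\cdot)-\pi\|_{TV}
$$
satisfies $d(k)\le2\cdot2^{-k/(\tau m)}$. For a fixed score, let $p_j(z)=\mathbb P_z[j\text{ high in }[0,j]]$. Shortening the interval gives $p_{i+j}\le Q^ip_j$. Finally, set $\Lambda=\alpha+\sqrt{\alpha(\tau\wedge1)}$.

**Step 1: the stationary case with restart.** We show that, for every score and every $j\ge m/2$,
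$$
\pi p_j\le C\Lambda. \tag{7}
$$
Let $\bar p_j=A_j^*1$, so that $\pi p_j=\pi\bar p_j$ and $\bar p_j$ is non-increasing in $j$. Let $h=\lfloor m/4\rfloor$. Integrating (1) with $f=1$ gives $\sum_{i+k=h}\langle\bar p_i,\bar p_k\rangle\le2\ell$. Hence
$$
\pi(\bar p_h^2)\le\frac{2\ell}{h+1}\le C\alpha.
$$
This is the bound of Chikina et al. (2017), and it proves (7) when $\tau\ge1$.

Now let $\tau<1$, and put $\Delta=\sum_{k\ge1}d(k)\le3\tau m$. Fix $z$, and let $B=\{s\ge s(z)\}$, $U=U(z)=\pi(B)$ and $V=\sum_{i=1}^h\mathbf 1_B(W_i)$. From any starting point $y$, we have $|\mathbb E_yV-hU|\le\Delta$ and
$$
\begin{aligned}
\mathbb E_yV^2&\le\mathbb E_yV+2\sum_{i=1}^h\mathbb P_y[W_i\in B]\big((h-i)U+\Delta\big)\\
&\le(1+2\Delta)(hU+\Delta)+h^2U^2+2hU\Delta.
\end{aligned}
$$
If $hU\ge\max(\Delta,2\ell)$, these bounds give $\mathbb E_y(V-hU)^2\le hU(2+8\Delta)$. Chebyshev's inequality then yields
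$$
\mathbb P_y[V\le\ell]\le C(\alpha+\tau)/U.
$$
For smaller $U$, this inequality is trivial once $C$ is large enough. Since $j\ge2h$, the Markov property at time $h$ gives
$$
\bar p_j(z)\le\bar p_h(z)\min\{1,C(\alpha+\tau)/U(z)\}.
$$
As $\pi(U\le u)\le u$ for all $u$, the square of the last factor has mean at most $2C(\alpha+\tau)$. Cauchy–Schwarz proves (7), and with it the case $\xi=0$.

**Step 2: from a window to a single time.** Fix a score and an integer $j\ge24$. Let $r=\lfloor j/6\rfloor\ge j/8$ and $L=j-5r\ge r$. For an integer $1\le w\le r/2$, define
$$
\Phi=\frac1{w+1}\sum_{k\ge0}\Big(\frac w{w+1}\Big)^kQ^{2k}p_L.
$$
Then $0\le\Phi\le1$ and $p_L=\Phi+w(I-Q^2)\Phi$.

Let $\eta(z)=\mathbb E_z\mathcal N_{2w}$. For $0\le t<2w\le L$, if $L+t$ is high in $[t,L+t]$, then it is high in $[L-1,L+t]$. Hence $\sum_{t<2w}Q^tp_L\le Q^{L-1}\eta$. Group the terms of $\Phi$ into sets of $w$ consecutive indices. Since $(w/(w+1))^w\le1/2$, we obtain
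$$
\Phi\le\frac1w\sum_{i\ge0}2^{-i}Q^{L-1+2wi}\eta. \tag{8}
$$
Proposition 4.1 with $J=1$ and $\mu=Q(z,\cdot)$ gives $\|Q\eta\|_\infty\le C\sqrt{\ell wH}$. As $L\ge2$,
$$
\|\Phi\|_\infty\le1\wedge C\sqrt{\ell H/w}. \tag{9}
$$
The operator $I-Q^2$ vanishes on constants, so
$$
p_j\le Q^{5r}p_L=Q^{5r}\Phi+wQ^{4r}(I-Q^2)(Q^r\Phi-\pi\Phi).
$$
We also have $\|Q^r\Phi-\pi\Phi\|_\infty\le d(r)\|\Phi\|_\infty$. Proposition 4.2 and the two bounds in (9) now give
$$
p_j\le Q^{5r}\Phi+C\,d(r)\,w\Big(\frac Hr\sqrt{\frac\ell w}+\frac{H^2}{r^2}\Big). \tag{10}
$$

**Step 3: the non-stationary case.** We claim that, for every score and every $j\ge1$,
$$
\|p_j\|_\infty\le CH^{3/4}\sqrt{\ell/j}. \tag{11}
$$
This is trivial if $j<24H^{3/2}$. Otherwise, take $w=\lceil r/(4\sqrt H)\rceil$, which satisfies $w\le r/2$ and $w\le r/\sqrt H$. By (9) and (10),
$$
\|p_j\|_\infty\le C\sqrt{\ell H^{3/2}/r}+CH^{3/2}/r.
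$$
Since $H^{3/2}\le r$, this proves (11).

From now on, let $r=\lfloor m/6\rfloor$ and $\delta=d(r)$. Then $\delta\le1$ and $\sqrt\delta\le\sqrt2\,e^{-1/(24\tau)}$. With $j=\lceil m/2\rceil$, (7) and (11) give
$$
p_m\le Q^{m-j}p_j\le\pi p_j+\delta\|p_j\|_\infty\le C\Lambda+C\delta\big(1\wedge\sqrt\alpha H^{3/4}\big). \tag{12}
$$
This holds for every score and every starting point. Conditioning on the training data and on $W_0$ proves the case $\xi=3/4$.

**Step 4: the stationary case without restart.** By (12), the miscoverage is at most $C\Lambda+C\delta$. It therefore suffices to bound it also by
$$
C\Lambda+C\sqrt{\delta\alpha H}. \tag{13}
$$
If $\delta\le\alpha H$ or $\delta\le1/H$, then (13) follows from (12). We may thus assume that $\alpha H<\delta\le1$ and $\delta H>1$.

Apply Step 2 with $j=m$ and $w=\lceil r/(4\delta H)\rceil$. Since $r\ge1/(16\alpha)\ge H/16$, we have
$$
\frac r{4\delta H}\le w\le\min\Big\{\frac r2,\frac{17r}{\delta H}\Big\}.
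$$
The second term in (10) is then at most $C\sqrt{\ell/w}+CH/r\le C\sqrt{\delta\alpha H}$, uniformly over scores.

Write $\eta^s$ to show the dependence of $\eta$ on the trained score. By (8), the expectation of the first term in (10), evaluated at $W_0$, is at most
$$
\frac2w\sup_{k\ge5r}\mathbb E\,\eta^s(W_k). \tag{14}
$$

Extend $Z$ to a two-sided stationary chain, and let $\mathcal F=\sigma(Z_t:t\le1)$. Fix $k\ge5r$ and let $J=\lfloor r/w\rfloor\ge c\delta H$. For $0\le i<J$, consider the block $[k-2wi,\,k-2wi+2w]$ of the chain $W$. Give it the score obtained by moving the training window back by $2wiK$ steps of $Z$. By stationarity, the count of high times in each block has mean $\mathbb E\,\eta^s(W_k)$.

All $J$ scores are $\mathcal F$-measurable. The blocks are consecutive, and the earliest starts at a time $k_0\ge r$. Conditionally on $\mathcal F$, Proposition 4.1 therefore applies with $\mu=Q^{k_0}(W_0,\cdot)$. The density $g$ of $\mu$ is at most $e^H$, and $g\ln g\le(g-1)(1+\ln g)$ for $g\ge1$. Thus
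$$
\mathrm{KL}(\mu\|\pi)\le(1+H)\|\mu-\pi\|_{TV}\le2\delta H\le CJ.
$$
We obtain $J\,\mathbb E\,\eta^s(W_k)\le CJ\sqrt{\ell w}$. So (14) is at most $C\sqrt{\ell/w}\le C\sqrt{\delta\alpha H}$, which proves (13). ∎

### A.4. Proof of Theorem 5.1

It suffices to attain each term of $\Gamma_\xi(3)$ separately. A stationary example with a fixed score is admissible in all three scenarios.

**The term $\alpha$.** Take i.i.d. scores, uniform on $\lceil4/\alpha\rceil$ values. By exchangeability, the test score is at least $\hat q$ with probability at least $\ell/(m+1)\ge\alpha/2$. It equals $\hat q$ with probability at most $\alpha/4$. The miscoverage is therefore at least $\alpha/4$.

This proves the theorem when $\alpha$ is bounded away from zero. We now assume that $a=\alpha/4$ is below a small universal constant.

**Reduction to continuous time.** The remaining examples are finite reversible chains $(\zeta_u)$ in continuous time, sampled as $Z_t=\zeta_{t/(n+1)}$. Consider the event
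$$
F=\{s(\zeta_1)>s(\zeta_u)\text{ for all }0\le u\le1-a\}.
$$
Since $\ell K/(n+1)\ge\ell/(m+1)\ge a$, on $F$ only the last $\ell-1$ calibration points can match or exceed the test score. So $F$ implies a miss. For the third scenario without restart and with $N\le n$, we sample $Z_t=\zeta_{(t+N-1)/(n+N)}$ instead. The same implication holds, because $\ell K/(n+N)\ge\ell/(2m)\ge a$.

A *refresh* replaces the current state by an independent draw from $\pi$. Adding refreshes at rate at least $3/\tau$ preserves $\pi$ and reversibility. It also ensures $t_{\rm mix}\le T$, because $T$ steps last at least $\tau/2$ time units and $e^{-3/2}<1/4$. At rate $3/\tau$, no refresh occurs in $[0,1]$ with probability $e^{-3/\tau}$. For the last term of $\Gamma_\xi(3)$, we may therefore ignore the mixing constraint and prove that
$$
\mathbb P[F]\ge c\,(1\wedge\sqrt aH^\xi). \tag{15}
$$

**A fast walk on a cycle.** Let $V$ be the symmetric nearest-neighbour walk on the cycle $\{0,\dots,\omega-1\}$, where $\omega=\lceil a^{-2}\rceil$. It has total jump rate $1/a$ and a uniform start. For $a\le v\le1$ and $0\le u\le v$, we claim that
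$$
\mathbb P\big[V_u>V_{u'}\text{ for all }0\le u'\le u-a\big]\ge c\sqrt{a/v}. \tag{16}
$$
First consider the walk on $\mathbb Z$. The process $x\mapsto V_u-V_{u-x}$ is again such a walk, which we extend to all $x\ge0$. It is positive throughout $[a,v]$ if the following three independent events occur.

- Its first jump comes before time $a$. This has probability $1-e^{-1}$.
- It makes at most $2v/a$ jumps in the $v$ time units after that jump. This has probability at least $1/2$.
- Its positions after each of the first $\lfloor3v/a\rfloor$ jumps are positive. By the ballot theorem, this has probability at least $c\sqrt{a/v}$.

The comparisons on the cycle agree with those on $\mathbb Z$ unless the edge $\{\omega-1,0\}$ is crossed. The expected number of crossings is $u/(a\omega)\le a$. For small $a$, this proves (16).

**The term $\sqrt{\alpha(\tau\wedge1)}$.** If $\tau<a$, the term $\alpha$ dominates. Otherwise, let $v=\tau\wedge\frac12$. Add to the cycle an isolated state $o$ of stationary mass $1-v$, and spread the mass $v$ uniformly over the cycle. The score is the position on the cycle, and $s(o)=-1$. Add refreshes at rate $3/v$, and start in stationarity. We have $\pi_\star\ge a/\omega\ge e^{-H}$.

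Refreshes into the cycle and into $o$ form independent Poisson processes, of rates $3$ and at most $3/v$. Consider the event that:

- $\zeta_0=o$;
- exactly one refresh into the cycle occurs in $[0,1]$, and it occurs in $(1-v,1]$;
- no refresh into $o$ occurs in $(1-v,1]$.

This event has probability at least $\frac32ve^{-6}$. Conditioning on the refresh times and using (16) gives $\mathbb P[F]\ge c\sqrt{av}$, as required. Since $e^{-3/\tau}\le\sqrt{\tau\wedge1}$, this also completes the case $\xi=0$.

**The exponent $1/2$.** Let $h=\lfloor\min(H/40,1/a)\rfloor\ge1$. The state space is $\{0,1\}^{16h}\times\{0,\dots,\omega-1\}$. The first component flips a uniformly chosen coordinate at total rate $h$. The second is an independent copy of $V$. The stationary distribution is uniform, and $\ln(1/\pi_\star)=16h\ln2+\ln\omega\le H$.

Let $x_0$ be the first component of the last training point $Z_0=\zeta_0$. The training algorithm returns
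$$
s(x,i)=\omega\,\mathrm{dist}(x,x_0)+i,
$$
where $\mathrm{dist}$ is the Hamming distance.

With probability at least $1-e^{-1}-1/4>1/3$, there is a flip in $(1-1/h,1]$ and there are at most $4h$ flips in $[0,1]$. Condition on such flip times. Given the earlier flips, each flip increases the distance with probability at least $3/4$. The increments of the distance thus dominate i.i.d. signs of mean $1/2$. With probability at least $1/2$, all their partial sums read backward from the last flip are positive. In that case, the final distance exceeds the distance at every time before the last flip.

Independently, apply (16) to the second component on $[1-1/h,1]$, with $u=v=1/h$. Together these events imply $F$. Indeed, times before the last flip have a smaller distance. Later times up to $1-a$ have the same distance and a smaller second component. Hence $\mathbb P[F]\ge c\sqrt{ah}$, which proves (15) for $\xi=1/2$.

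**The exponent $3/4$: construction.** For a large universal constant $C_1$, set
$$
h=\big\lfloor\min(H/C_1,\,a^{-2/3})\big\rfloor,\qquad b=\tfrac12\sqrt a\,h^{3/4}\le\tfrac12,\qquad R=\lceil4h/b\rceil.
$$
Taking $a$ small and the constant in the hypothesis on $H$ large, we have $h\ge\max(36,\log_2(1/a))$. Let $\rho=h/(1-3/\sqrt h)\in[h,2h]$. The chain lives on two disjoint paths joined by one edge.

- The *clock* is $\{-h,\dots,h-1\}$, with upward rate $2\rho$ and downward rate $\rho$.
- The *ramp* is $\{-R,\dots,R\}$, with upward rate $(1+b)/(2a)$ and downward rate $(1-b)/(2a)$.
- The upward move from clock state $h-1$ leads to ramp state $0$. The reverse move has rate $e^{-h}$.

All other moves out of these sets are suppressed. The chain starts at clock state $0$. The score is the position on the ramp, and equals $-R-1$ on the clock.

The transition graph is a tree, so the chain is reversible. Detailed balance gives
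$$
\ln\frac{\max\pi}{\min\pi}\le2h\ln2+\ln(4he^h)+2R\ln\frac{1+b}{1-b}\le Ch.
$$
There are at most $Ch/\sqrt a$ states. Hence $\ln(1/\pi_\star)\le Ch+\ln(1/a)\le H$, provided that $C_1$ is large enough.

**The exponent $3/4$: probability of a miss.** First consider the ideal process, in which the boundaries $-h$ and $\pm R$ and the reverse move are removed. Let $\sigma$ be the time at which it enters the ramp. By Wald's identities,
$$
\mathbb E\sigma=\frac h\rho=1-\frac3{\sqrt h},\qquad\mathrm{Var}(\sigma)=\frac{3h}{\rho^2}\le\frac3h.
$$
With $v=6/\sqrt h$, Chebyshev's inequality gives $\mathbb P[1-v<\sigma<1]\ge2/3$.

Condition on such a value of $\sigma$, and read the increments of the ramp walk backward from time $1$. They form a walk with the same rates, which we extend to all times. With probability $(1-e^{-1})b$, this walk jumps before time $a$ and is positive from that jump onward. This implies $F$. So, for the ideal process,
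$$
\mathbb P[F,\ 1-v<\sigma<1]\ge\tfrac23(1-e^{-1})b\ge\tfrac25b.
$$

Couple the two processes by using the same moves. On $\{1-v<\sigma<1\}$, they agree up to time $1$ unless one of the following occurs.

- The ideal clock reaches $-h$. This has probability at most $2^{-h}$.
- The reverse move is triggered during $[0,1]$. This has probability at most $e^{-h}$.
- The ideal ramp walk $\chi$ reaches $-R$. This has probability $((1-b)/(1+b))^R\le e^{-h}$.
- The walk $\chi$ reaches $R$ within $v$ time units of its start.

For the last event, $e^{b\chi_u}$ is a submartingale and
$$
\mathbb Ee^{b\chi_v}=\exp\Big(\frac va(\cosh b-1+b\sinh b)\Big)\le e^{2vb^2/a}=e^{3h}.
$$
Doob's inequality bounds its probability by $e^{3h-bR}\le e^{-h}$.

The coupling thus fails with probability at most $4\cdot2^{-h}\le4a\le b/5$, where we used $b\ge\sqrt a/2$ and the smallness of $a$. The finite chain therefore satisfies
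$$
\mathbb P[F]\ge b/5\ge c\,(1\wedge\sqrt aH^{3/4}).
$$
This proves (15) for $\xi=3/4$. ∎

### A.5. Proof of Theorem 5.2

The maximum rule is split CP with $K=1$ and $\alpha=1/(n+1)$. Its upper bound is Theorem 4.1.

For the lower bound, Theorem 5.1 gives an example in which the test score strictly exceeds all calibration scores with probability at least $c\,\Gamma_\xi(3)$. Over all training outcomes, the scores in this example take finitely many values, say $k$.

Fix a threshold rule. We replace these values, in increasing order, by numbers $y_1<\dots<y_k$ chosen inductively. Given $y_1,\dots,y_i$, choose $y_{i+1}$ so large that
$$
\mathbb P[\hat q(\mathbf y)<y_{i+1}]\ge\tfrac12\qquad\text{for all }\mathbf y\in\{y_1,\dots,y_i\}^n.
$$
This is possible because there are finitely many inputs and each threshold is finite. The relabelling preserves all comparisons between scores. Whenever the test score is a strict record, the rule misses with conditional probability at least $1/2$. This proves the lower bound.

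When $T=\infty$, both bounds are of order $1\wedge H^\xi/\sqrt n$. Hence $n\ge CH^{2\xi}/\varepsilon^2$ suffices for coverage $1-\varepsilon$. Conversely, suppose that $n\le cH^{2\xi}/\varepsilon^2$. The assumption $H\ge C\ln(1/\varepsilon)$, with $C$ large enough, then implies the required lower bound on $H$ in terms of $\ln(n+1)$. For $c$ small enough, every threshold rule therefore has worst-case miscoverage greater than $\varepsilon$. ∎
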